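\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\F}{\mathrm{F}}

\title{The quantum query complexity of training Gaussian Process models}
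\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Process Regression (GPR) depends on kernel hyperparameters that must be learned from data, and quantum algorithms have been proposed to accelerate this step exponentially. We determine, for every kernel and every set of inputs, how many queries to the $N$ labels a quantum computer needs when the labels follow the model. The answer is given by an explicit convex program, a Fisher information with a query budget. It governs model selection and local hyperparameter estimation, it is tight up to a factor $\cO(\log N)$ at any fixed noise level, and it needs no assumption on sparsity or conditioning. Up to this factor, estimating a single quadratic form is always optimal, the speedup is always at least quadratic, and $\sqrt N$ queries match the accuracy of the whole dataset. For sparse kernels, where exponential speedups had been reported, the speedup is at most quadratic. For the dense squared exponential kernel in $\Theta(\log N)$ dimensions it is exponential: on an explicit set of inputs, a circuit of size $\polylog(N)$ locates the maximizer of the marginal likelihood over all length scales, while every classical algorithm must read $N^{\Omega(1)}$ labels.
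\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian Process Regression (GPR) treats an unknown function as a Gaussian random field and returns predictions together with error bars \cite{RW}. Both depend on the covariance kernel, whose hyperparameters have to be learned from the $N$ observed labels. The usual way to train a Gaussian Process (GP) model is to maximize the log marginal likelihood (LML), and one direct evaluation of it takes $\cO(N^3)$ operations.

Quantum linear algebra \cite{HHL,GSLW} has raised the hope of training in time $\polylog(N)$. Zhao et al.\ \cite{Zhao} estimate the LML. Hu, Li, Zhang and Jin \cite{Hu} estimate its gradient, run gradient descent inside the circuit, and report an exponential speedup for sparse, well-conditioned kernel matrices. On the other side, Lowe, Kim and Bondesan \cite{LKB} show that a fixed kernel on independent inputs gives a dense matrix with condition number of order $N$, which removes the exponential speedup from the quantum GPR algorithms they examine. These works all concern particular algorithms. They leave open how well a quantum computer can learn hyperparameters by \emph{any} method. They also leave open whether a classical computer, which is free to read only a few well-chosen labels, is really slower.

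We answer both questions for labels drawn from the model. For a covariance matrix $K$, a perturbation $\Delta$ and a query budget $T$, consider
\[
\sup_{M=M^\top\neq0}\ \frac{\big(\tr M\Delta\big)^2}{\tr(MKMK)+T^{-2}\Big(\sum_i\sqrt{(MKM)_{ii}}\Big)^2}.
\]
At $T=\infty$ this is twice the Fisher information of the full dataset in the direction $\Delta$. Our main result is that at finite $T$ it measures the information available to $T$ quantum queries, up to constants and a logarithmic factor in $T$ (Theorems \ref{thm:info}--\ref{thm:estimate}). We then compare quantum with classical training. Ignoring logarithms, the speedup in queries is
\begin{itemize}
\item at least quadratic for every model (Corollary \ref{cor:quadratic});
\item at most quadratic, up to the sparsity factor, under the assumptions of \cite{Hu} (Theorem \ref{thm:sparse});
\item at most polynomial for the standard kernels on a bounded domain of fixed dimension (Proposition \ref{prop:lowdim});
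\item exponential for the squared exponential kernel in dimension $\Theta(\log N)$, both on explicit inputs, where the circuit is also efficient (Theorem \ref{thm:exp}), and on random inputs (Proposition \ref{prop:random}).
\end{itemize}
Exponential speedups for GP training therefore exist, and our examples are dense and ill-conditioned. Table \ref{tab:comparison} places these results next to the earlier training algorithms.

\begin{table}[ht]
\centering\small
\caption{Earlier quantum training methods and the present results}
\label{tab:comparison}
\begin{tabular}{lcccc}
\toprule
\textbf{Method}&\textbf{Computes}&\textbf{Kernel matrix}&\multicolumn{2}{c}{\textbf{Lower bound}}\\
&&&quantum&classical\\
\midrule
Zhao et al.\ \cite{Zhao}&LML&sparse, well-conditioned&none&none\\
Hu et al.\ \cite{Hu}&LML gradient&sparse, well-conditioned&none&none\\
This paper&optimal statistic&arbitrary&matching&up to $N^{\Omega(1)}$\\
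\bottomrule
\end{tabular}
\end{table}

The closest earlier results lie outside the GPR literature. Belovs \cite{Belovs} determined the quantum query complexity of distinguishing two distributions when the oracle entries are independent and identically distributed. Our Lemma \ref{lem:shift} adapts his product of plane rotations. Ng et al.\ \cite{Ng} bounded the quantum Fisher information of an optical probe driven by a stationary Gaussian signal. Their formula has the form of our stationary special case \eqref{eq:stationary}, and the idea of splitting a change of covariance into a statistical part and a displacement appears there. We treat arbitrary covariances, finite samples and adaptive queries to exact digital values. Forrelation \cite{AA} gives an exponential separation for one specially built Gaussian covariance, and our classical lower bound is a simple version of the near-orthogonality argument used for it. The combination of Fourier transforms with decoding goes back to Regev \cite{Regev} and underlies decoded quantum interferometry \cite{DQI}.

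Section \ref{sec:gp} fixes the statistical setting. Section \ref{sec:algorithm} describes the algorithm, and Section \ref{sec:analysis} proves that it is optimal. Section \ref{sec:speedup} makes the comparison with classical algorithms, and Section \ref{sec:conclusion} discusses what remains open.

\section{GPR and hyperparameter learning}
\label{sec:gp}

\subsection{Overview of the model}

The inputs $x_1,\dots,x_N\in\mathbb R^D$, $N\ge2$, are known. The labels are $y_i=f(x_i)+\xi_i$, where $f$ is a centered GP with kernel $k_\theta$, $\theta\in\mathbb R^d$, and the $\xi_i\sim\cN(0,\sigma^2)$ are independent. The data thus consist of a single vector
\[
\y\sim\cN(0,K_\theta),\qquad K_\theta=\big(k_\theta(x_i,x_j)\big)_{i,j}+\sigma^2I .
\]
The most common choice is the squared exponential kernel with one length scale per coordinate,
\begin{equation}\label{eq:se}
k_\ell(x,x')=a\exp\Big(-\sum_{j=1}^D\frac{(x^{(j)}-x'^{(j)})^2}{2\ell_j^2}\Big).
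\end{equation}
For a matrix $A$ we write $A_i$ for its $i$th row, $A_S$ for its principal submatrix on $S$, and $\|A\|$, $\|A\|_\F$ for its operator and Frobenius norms.

\subsection{Kernel optimization}

Up to an additive constant the LML is $\cL(\theta)=-\frac12\y^\top K_\theta^{-1}\y-\frac12\log\det K_\theta$. If a dot denotes differentiation in one direction of $\theta$, then
\begin{equation}\label{eq:score}
\dot\cL=\tfrac12\,\y^\top K^{-1}\dot KK^{-1}\y-\tfrac12\tr(K^{-1}\dot K),
\end{equation}
and the Fisher information in that direction is $\frac12\|K^{-1/2}\dot KK^{-1/2}\|_\F^2$. The LML is used for two tasks. In \emph{model selection} one decides which of two given covariances produced $\y$. The \emph{advantage} of a test is the difference between its two acceptance probabilities. In \emph{hyperparameter estimation} one approximates a coordinate of $\theta$, or more generally $c\cdot\theta$, with all of $\theta$ unknown.

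We use the Hellinger distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2\le\sqrt2$. It satisfies $\mathrm{TV}\le h\le\sqrt{\mathrm{KL}}$, it does not increase under random maps, and $h^2$ is jointly convex. For $\y\sim\cN(0,K)$ and symmetric $M$,
\begin{equation}\label{eq:moments}
\E\,\y^\top M\y=\tr(MK),\qquad \Var(\y^\top M\y)=2\tr(MKMK).
\end{equation}
The variance is monotone in $K$ for the semidefinite order, because $MKM\succeq0$. Finally, a centered Gaussian vector $g\in\mathbb R^N$ with variances at most $v$ satisfies
\begin{equation}\label{eq:max}
\E\|g\|_\infty^2\le4v\log 2N,
\end{equation}
by Jensen's inequality and $\E e^{g_i^2/4v}\le\sqrt2$.

\section{Quantum algorithm}
\label{sec:algorithm}

We first state the assumptions. Section \ref{sec:form} then estimates a given quadratic form of the labels, Section \ref{sec:norm} selects the best form for a given budget, and Section \ref{sec:update} turns it into an update of $\theta$.

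\begin{assumption}[Covariance matrix]
All covariance matrices belong to
\[
\cK=\{K:\ K\succeq\sigma^2I,\ K_{ii}\le1\text{ for all }i\},\qquad 0<\sigma\le1 .
\]
We write $L=\sigma^{-1}\sqrt{\log2N}$.
\end{assumption}

This only normalizes the variance of a single label. The norm and the condition number of $K$ may be of order $N$.

\begin{assumption}[Oracle]
The labels are accessed through $\ket i\ket w\mapsto\ket i\ket{w\oplus\mathrm{bin}(y_i)}$, possibly controlled, where $\mathrm{bin}$ is a binary encoding of any finite length chosen by the algorithm. A classical query returns one label. Queries may be adaptive, outputs take finitely many values, and operations that do not involve $\y$ are not counted as queries.
\end{assumption}

In particular the block-encodings of $K$ and $\dot K$ used in \cite{Hu} are free. With high probability $\|\y\|_\infty=\cO(\sqrt{\log N})$ and $\|\y\|^2=\Omega(\sigma^2N)$. Amplitude amplification then prepares the state $\ket\y=\sum_iy_i\ket i/\|\y\|$ of \cite{Hu} to error $\varepsilon$ with $\cO(L\log(1/\varepsilon))$ queries, and amplitude estimation gives $\|\y\|$ to relative error $\varepsilon$ with $\cO(L/\varepsilon)$ queries. Our lower bounds therefore cover algorithms of that kind.

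\subsection{Estimate a quadratic form}
\label{sec:form}

For $K\succ0$ and $T\ge1$, define a norm on real symmetric matrices by
\begin{equation}\label{eq:primal}
|M|_{K,T}^2=\tr(MKMK)+\frac1{T^2}\Big(\sum_{i=1}^N\sqrt{(MKM)_{ii}}\Big)^2 .
\end{equation}
The first term is the statistical fluctuation of $\y^\top M\y$. The second is the error of computing it with about $T$ queries, as we now show. We use the mean estimator of Kothari and O'Donnell \cite[Theorem 1.1]{KO}. Given a circuit whose measured output is a random variable $Z$, it makes $\cO(m\log(1/\varepsilon))$ controlled calls to the circuit and its inverse, and returns $\E Z$ to within $\sqrt{\Var Z}/m$ with probability at least $1-\varepsilon$.

\begin{lemma}[quadratic forms]\label{lem:form}
Let $K\in\cK$ and $|M|_{K,T}\le1$, and fix a constant $\varepsilon\in(0,1/2)$. There is an algorithm with $\cO(T\sqrt{\log2N})$ queries whose output $\hat q$ satisfies $|\hat q-\y^\top M\y|\le\varepsilon$ with probability at least $1-\varepsilon$, whenever $\y\sim\cN(0,K')$ with $K'\in\cK$ and $K'\preceq2K$. For $\varepsilon=0.05$ it follows that
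\begin{equation}\label{eq:sixteen}
\Pr\big(|\hat q-\tr(MK')|\le16\big)\ge0.9 .
\end{equation}
\end{lemma}

\begin{proof}
Put $s_i=\sqrt{(MKM)_{ii}}$, so that $\sum_is_i\le T$. If $s_i=0$, then row and column $i$ of $M$ vanish, and we discard the index. Let $p_i=s_i/\sum_js_j$, $P=\mathrm{diag}(p_i)$ and $b^2=2\log(8N/\varepsilon)$. Except with probability $\varepsilon/4$ we have $\|\y\|_\infty\le b$. Two queries and a controlled rotation then prepare
\begin{equation}\label{eq:state}
\sum_i\sqrt{p_i}\,\ket i\Big(\frac{y_i}b\ket0+\sqrt{1-\frac{y_i^2}{b^2}}\ket1\Big).
\end{equation}
Let $Z$ be the result of measuring the observable $b^2P^{-1/2}MP^{-1/2}\otimes\ket0\bra0$ on this state. Then
\[
\E[Z\mid\y]=\y^\top M\y,\qquad \E[Z^2\mid\y]=b^2\sum_i\frac{(M\y)_i^2}{p_i}.
\]
Since $\E(M\y)_i^2\le2s_i^2$, the second quantity has mean at most $2b^2T^2$. It is therefore at most $8b^2T^2/\varepsilon$ except with probability $\varepsilon/4$. Apply the mean estimator with $m=\lceil\sqrt8\,bT\varepsilon^{-3/2}\rceil$ and failure probability $\varepsilon/4$. A long enough encoding makes the effect of rounding smaller than the remaining $\varepsilon/4$. Finally, $\Var(\y^\top M\y)\le8$ by \eqref{eq:moments}, and Chebyshev's inequality gives \eqref{eq:sixteen}.
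\end{proof}

\subsection{Fisher information with a query budget}
\label{sec:norm}

When the covariance moves by $\Delta$, the mean of $\y^\top M\y$ moves by $\tr(M\Delta)$. The best signal-to-error ratio offered by Lemma \ref{lem:form} is thus the dual norm
\begin{equation}\label{eq:dual}
\|\Delta\|_{K,T}=\max\{\tr(M\Delta):\ |M|_{K,T}\le1\}.
\end{equation}
This is a second-order cone program, and its square is the quantity in the introduction. It increases with $T$ to $\|\Delta\|_{K,\infty}=\|K^{-1/2}\Delta K^{-1/2}\|_\F$. At $T=\infty$ the maximizer is proportional to $K^{-1}\Delta K^{-1}$, the matrix in the LML gradient \eqref{eq:score}. Since $(\sum_is_i)^2\le N\tr(MKM)\le N\sigma^{-2}\tr(MKMK)$, the norm saturates early:
\begin{equation}\label{eq:saturate}
\|\Delta\|_{K,\sqrt N/\sigma}\ \ge\ \|\Delta\|_{K,\infty}/\sqrt2 .
\end{equation}

Stationary models admit a closed form. Suppose the inputs form a finite abelian group, and $K$, $\Delta$ are translation invariant with eigenvalues $\lambda_\chi$, $\delta_\chi$ at frequency $\chi$. Averaging $M$ over translations preserves $\tr(M\Delta)$ and does not increase its norm, so we may take $M$ invariant, with eigenvalues $m_\chi$. Then $|M|_{K,T}^2=\sum_\chi m_\chi^2\lambda_\chi(\lambda_\chi+N/T^2)$, and the Cauchy--Schwarz inequality gives
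\begin{equation}\label{eq:stationary}
\|\Delta\|_{K,T}^2=\sum_\chi\frac{\delta_\chi^2}{\lambda_\chi(\lambda_\chi+N/T^2)},\qquad m_\chi\propto\frac{\delta_\chi}{\lambda_\chi(\lambda_\chi+N/T^2)} .
\end{equation}
The LML gradient uses the weights $\delta_\chi/\lambda_\chi^2$ instead, which overweight the small eigenvalues when $T\ll\sqrt N$.

\subsection{Update of the hyperparameters}
\label{sec:update}

Let $\theta$ range over $\theta_0+V$, where $V\subset\mathbb R^d$ is compact, convex and symmetric, with nonempty interior. Put $K=K_{\theta_0}$, and let $\dot K_v$ be the derivative of $K_\theta$ at $\theta_0$ in the direction $v$. Algorithm \ref{alg:main} estimates $c\cdot\theta$.

\begin{algorithm}[ht]
\caption{Quantum estimation of $c\cdot\theta$ with budget $T$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The label oracle, the model $K_\theta$ on $\theta_0+V$, the vector $c$ and the budget $T$.
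\STATE Find a symmetric $M$ minimizing $|M|_{K,T}+\max_{v\in V}|c\cdot v-\tr(M\dot K_v)|$;
\STATE Obtain an estimate $\hat q$ of $\y^\top M\y$ by applying Lemma \ref{lem:form} to $M/|M|_{K,T}$ and rescaling (take $\hat q=0$ if $M=0$);
\STATE Return $c\cdot\theta_0+\hat q-\tr(MK)$.
\end{algorithmic}
\end{algorithm}

Three features deserve comment.
\begin{itemize}
\item In the limit $T=\infty$, $V=\mathbb R^d$, the update is a step along the LML gradient, preconditioned by the Fisher matrix. Step 1 is a budgeted version of Rao's minimum-norm quadratic estimation \cite{Rao}.
\item The number of queries does not depend on $d$, on the sparsity or on the condition number.
\item For a general model, Step 1 and the measurement may be expensive, although neither uses a query. In the stationary case $p$ is uniform, and the measurement is a quantum Fourier transform followed by the evaluation of one weight $m_\chi$.
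\end{itemize}

\section{Query complexity and error analysis}
\label{sec:analysis}

We now show that no quantum algorithm does substantially better. A digital oracle is a discontinuous function of the labels, so a small change of $\y$ can change the computation completely. The first step is to show that the observation noise restores continuity. In this section, an \emph{algorithm of budget $T$} is either a quantum algorithm with at most $T$ queries or a classical algorithm with at most $T^2$ queries.

\begin{lemma}[shifted labels]\label{lem:shift}
Fix an algorithm of budget $T$ and a number $\tau>0$. For a random vector $f$, let $P[f]$ be the output law on the labels $f+\xi$, where $\xi\sim\cN(0,\tau^2I)$ is independent of $f$. For any jointly distributed $f$ and $g$,
\[
h(P[f],P[g])\le\frac T\tau\big(\E\|f-g\|_\infty^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By joint convexity we may take $f$ and $g$ deterministic. In the classical case, each new query adds at most $\|f-g\|_\infty^2/2\tau^2$ to the KL divergence between the transcripts, which gives the claim.

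In the quantum case, defer all measurements to one final projective measurement $\{\Pi_o\}$. Let $\varphi_u\in L^2(\mathbb R)$ be the square root of the density of $\cN(u,\tau^2)$. Adjoin a register holding the labels in the state $\Phi_f=\bigotimes_i\varphi_{f_i}$, and let $O$ apply the oracle controlled on this register. The register is only ever a control, so the output law is $P[f]$. Call the final state $\Psi_f$.

Let $W_i$ be the rotation that takes $\varphi_{f_i}$ to $\varphi_{g_i}$ in the plane they span and fixes the orthogonal complement. Then
\[
\|W_i-I\|^2=\|\varphi_{f_i}-\varphi_{g_i}\|^2=2\big(1-e^{-(f_i-g_i)^2/8\tau^2}\big)\le\frac{(f_i-g_i)^2}{4\tau^2}.
\]
The unitary $W=\bigotimes_iW_i$ takes $\Phi_f$ to $\Phi_g$, and it commutes with the algorithm's own gates and with each $\Pi_o$. The query is block diagonal, $O=\sum_i\ket i\bra i\otimes O_i$, and $O_i$ commutes with $W_j$ for $j\ne i$. Hence
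\[
\|OW-WO\|=\max_i\|O_iW_i-W_iO_i\|\le\|f-g\|_\infty/\tau .
\]
Moving $W$ through the $T$ queries, as in the hybrid argument \cite{BBBV}, gives $\|\Psi_g-W\Psi_f\|\le T\|f-g\|_\infty/\tau$. To conclude, note that
\[
h(P[f],P[g])^2=\sum_o\big(\|\Pi_o\Psi_g\|-\|\Pi_oW\Psi_f\|\big)^2\le\|\Psi_g-W\Psi_f\|^2.\qedhere
\]
\end{proof}

The next theorem is the central estimate. If no quadratic form detects a change of covariance, duality splits the change into two parts. One is invisible even with all the labels. The other can be realized by moving every label slightly, so Lemma \ref{lem:shift} applies to it.

\begin{theorem}[information bound]\label{thm:info}
Let $P_K$ be the output law of an algorithm of budget $T$ on $\y\sim\cN(0,K)$. For all $K,K'\in\cK$,
\[
h(P_K,P_{K'})\le10\,\|K'-K\|_{K,LT}.
\]
In particular, along any differentiable one-parameter family in $\cK$, the Fisher information of the output is at most $400\|\dot K\|_{K,LT}^2$.
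\end{theorem}

\begin{proof}
Set $\tau^2=\sigma^2/2$, $\Sigma=K-\tau^2I$, $\Sigma'=K'-\tau^2I$ and $\Delta=K'-K$. Since $\Sigma\succeq K/2$, we have $|M|_{\Sigma,LT}\ge\frac12|M|_{K,LT}$, and so
\[
\delta:=\|\Delta\|_{\Sigma,LT}\le2\|\Delta\|_{K,LT}.
\]
It suffices to prove $h(P_K,P_{K'})\le5\delta$. We may assume $\delta\le1/2$.

\emph{Decomposition.} The map $M\mapsto(\Sigma^{1/2}M\Sigma^{1/2},M\Sigma^{1/2})$ embeds $|\cdot|_{\Sigma,LT}$ isometrically into the space of pairs $(X,Y)$, with $X$ symmetric, whose squared norm is $\|X\|_\F^2+(LT)^{-2}(\sum_i\|Y_i\|)^2$. Extend the functional $M\mapsto\tr(M\Delta)$ to this space without increasing its norm. We obtain a symmetric $E$ and a matrix $B$ with
\begin{equation}\label{eq:split}
\Delta=\Sigma^{1/2}E\Sigma^{1/2}+B\Sigma^{1/2}+\Sigma^{1/2}B^\top,\qquad\|E\|_\F\le\delta,\qquad\max_i\|B_i\|\le\frac\delta{2LT}.
\end{equation}

\emph{Coupling.} Put $A=\Sigma^{1/2}(I+E)^{1/2}$ and $C=B(I+E)^{-1/2}$. The rows of $C$ have norm at most $\delta/(\sqrt2LT)$. Equation \eqref{eq:split} says that $\Sigma'=AA^\top+AC^\top+CA^\top$, that is,
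\[
\Sigma'+CC^\top=(A+C)(A+C)^\top .
\]
Let $z\sim\cN(0,I)$ and $f'\sim\cN(0,\Sigma')$ be independent. Then $f'+Cz$ and $Az+Cz$ have the same law. Since $P_K=P[\Sigma^{1/2}z]$ and $P_{K'}=P[f']$, we get
\[
h(P_K,P_{K'})\le h\big(P[\Sigma^{1/2}z],P[Az]\big)+h\big(P[Az],P[Az+Cz]\big)+h\big(P[f'+Cz],P[f']\big).
\]

\emph{Estimates.} The first term is at most $h(\cN(0,I+E),\cN(0,I))$. The eigenvalues $e_j$ of $E$ lie in $[-\frac12,\frac12]$, so the corresponding KL divergence is $\frac12\sum_j(e_j-\log(1+e_j))\le\delta^2/2$. The first term is therefore at most $\delta$. By Lemma \ref{lem:shift} and \eqref{eq:max}, each of the other two terms is at most
\[
\frac{\sqrt2\,T}\sigma\cdot2\sqrt{\log2N}\cdot\frac\delta{\sqrt2LT}=2\delta .
\]
This proves the inequality. For the last claim, each output probability is a smooth function of $K$ that is either positive everywhere or identically zero. Hence $h(P_{K_\theta},P_{K_{\theta+t}})^2/t^2$ tends to one quarter of the Fisher information as $t\to0$.
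\end{proof}

Combining the two bounds characterizes model selection for every pair of GP models.

\begin{theorem}[model selection]\label{thm:select}
Let $K_0,K_1\in\cK$, let $K=(K_0+K_1)/2$, and put $\rho_T=\|K_1-K_0\|_{K,T}$.
\begin{enumerate}
\item[(a)] Every algorithm of budget $T$ has advantage at most $10\rho_{LT}$.
\item[(b)] If $\rho_T\ge33$, then $\cO(T\sqrt{\log2N})$ quantum queries identify the model with probability at least $0.9$. If $\rho_T\ge\alpha$ for a constant $\alpha>0$, the same order of queries gives an advantage bounded below by a positive constant.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Theorem \ref{thm:info} to $(K,K_0)$ and $(K,K_1)$ and add. For (b), let $M$ attain \eqref{eq:dual}, and note that $K_0,K_1\preceq2K$. The variable $X=\y^\top M\y-\tr(MK_0)$ has mean $0$ under $K_0$ and mean $\rho_T$ under $K_1$. If $\rho_T\ge33$, then \eqref{eq:sixteen} separates the two.

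If $\alpha\le\rho_T<33$, then $\E X^2\le1100$ under both models. Clipping $X$ to $[-\beta,\beta]$ with $\beta=4400/\alpha$ moves each mean by at most $\E X^2/\beta\le\alpha/4$. Use Lemma \ref{lem:form} with $\varepsilon(1+2\beta)\le\alpha/8$, and let $\hat X$ be the clipped estimate of $X$. Its two means differ by at least $\alpha/4$. Accepting with probability $\frac12+\hat X/2\beta$ gives advantage at least $\alpha/8\beta$.
\end{proof}

For estimation we keep the notation of Section \ref{sec:update}. Following Donoho \cite{Donoho}, we express the error through a modulus of continuity $\omega_T$. We also record the nonlinearity $r_T$ of the family:
\[
\omega_T=\max\{c\cdot v:\ v\in V,\ \|\dot K_v\|_{K,T}\le1\},\qquad r_T=\sup_{v\in V}\|K_{\theta_0+v}-K-\dot K_v\|_{K,T}.
\]

\begin{theorem}[hyperparameter estimation]\label{thm:estimate}
Suppose that $K_\theta\in\cK$ and $K_\theta\preceq2K$ for all $\theta\in\theta_0+V$.
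\begin{enumerate}
\item[(a)] If $r_{LT}\le1/100$, then for every algorithm of budget $T$ there is a $\theta$ at which its error for $c\cdot\theta$ is at least $\omega_{LT}/200$ with probability at least $1/3$.
\item[(b)] If $r_T\le1$, then Algorithm \ref{alg:main} makes $\cO(T\sqrt{\log2N})$ queries, and at every $\theta$ its error is at most $17\omega_T$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $v$ attain $\omega_{LT}$ and put $\theta_1=\theta_0+v/100$. Then $\|K_{\theta_1}-K\|_{K,LT}\le2/100$. By Theorem \ref{thm:info}, the output laws at $\theta_0$ and $\theta_1$ are within total variation $1/5$. The two targets differ by $\omega_{LT}/100$. An error below $\omega_{LT}/200$ with probability above $2/3$ at both points would force a total variation above $1/3$.

For (b), let $\|\cdot\|_V$ be the norm with unit ball $V$. By definition,
\[
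c\cdot v\le\omega_T\max\{\|v\|_V,\|\dot K_v\|_{K,T}\}\qquad\text{for all }v\in\mathbb R^d .
\]
Extend the functional $(v,\dot K_v)\mapsto c\cdot v$ to all pairs $(v,\Delta)$ without increasing its norm. This gives $u$ and $M$ with $c\cdot v=u\cdot v+\tr(M\dot K_v)$ and $\max_{v\in V}|u\cdot v|+|M|_{K,T}\le\omega_T$. The minimum in Step 1 is thus at most $\omega_T$. For the minimizer $M$ and $\theta=\theta_0+v$, inequality \eqref{eq:sixteen} shows that with probability at least $0.9$ the error is at most
\[
16|M|_{K,T}+|\tr M(K_\theta-K-\dot K_v)|+|\tr(M\dot K_v)-c\cdot v|\le17\omega_T.\qedhere
\]
\end{proof}

\begin{remark}
For any smooth family the hypotheses hold on a neighborhood of $\theta_0$. For a sum of kernels $K_\theta=\sigma^2I+\sum_j\theta_jK^{(j)}$ with $K^{(j)}\succeq0$, they hold on every box $\prod_j[0,t_j]$ on which $K_\theta\in\cK$: take $\theta_0$ at the center, and note that $r_T=0$. The theorem is then global, for any number of hyperparameters.
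\end{remark}

\begin{corollary}[a quadratic speedup for every model]\label{cor:quadratic}
If a classical algorithm selects between two models with constant advantage using $R$ labels, then $\cO(\sigma^{-1}\sqrt R\log2N)$ quantum queries also give constant advantage. In the setting of Theorem \ref{thm:estimate} with $r_{L\sqrt R}\le1/100$, that many quantum queries attain the best worst-case error of $R$ classical queries, up to a constant factor. If $r_\infty\le1/100$, then $\cO(\sigma^{-1}\sqrt{N\log2N})$ queries attain the best worst-case error of the full dataset, up to a constant factor.
\end{corollary}

\begin{proof}
A classical algorithm with $R$ queries has budget $\sqrt R$. In each theorem apply part (a) with $T=\sqrt R$ and part (b) with $T=L\sqrt R$. For the last claim, \eqref{eq:saturate} gives $\omega_{\sqrt N/\sigma}\le\sqrt2\,\omega_\infty\le\sqrt2\,\omega_{L\sqrt N}$.
\end{proof}

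\section{Speedup over classical algorithms}
\label{sec:speedup}

\subsection{Sparse kernels}

For a sparse perturbation, the information available to $T$ quantum queries is already contained in a small fixed subset of the labels.

\begin{theorem}[sparse kernels]\label{thm:sparse}
Let $K\in\cK$, and let the symmetric matrix $\Delta$ have at most $s$ nonzero entries in each row. For every $T\ge1$ there is a set $S$ with
\[
|S|\le(s+2)\big\lceil\|K\|^2T^2/\sigma^2\big\rceil\qquad\text{and}\qquad\|\Delta\|_{K,T}\le5\,\|K_S^{-1/2}\Delta_SK_S^{-1/2}\|_\F .
\]
\end{theorem}

\begin{proof}
Write $\Lambda=\|K\|$ and $m=\lceil\Lambda^2T^2/\sigma^2\rceil$. If $m\ge N$, take all indices. Otherwise let $M$ attain \eqref{eq:dual}. Since $(MKM)_{ii}\ge\sigma^2\|M_i\|^2$,
\begin{equation}\label{eq:rows}
\sum_i\|M_i\|\le T/\sigma\le\sqrt m/\Lambda .
\end{equation}
Let $J_1$ index the $m$ rows of $M$ of largest norm, and let $J_2$ do the same for $\Delta$. Let $S$ consist of $J_1$, $J_2$ and the supports of the rows $\Delta_i$, $i\in J_2$. Put $\phi=\|K_S^{-1/2}\Delta_SK_S^{-1/2}\|_\F$. Then
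\begin{equation}\label{eq:deltarows}
\sum_{i\in J_2}\|\Delta_i\|^2\le\|\Delta_S\|_\F^2\le\Lambda^2\phi^2,\qquad\text{and hence}\qquad\|\Delta_i\|\le\frac{\Lambda\phi}{\sqrt m}\quad(i\notin J_2).
\end{equation}
Split $M=M^0+M^1$, where $M^0$ keeps the entries in $S\times S$. By symmetry and \eqref{eq:rows},
\[
\|M^1\|_\F^2\le2\sum_{i\notin J_1}\|M_i\|^2\le\frac2m\Big(\sum_i\|M_i\|\Big)^2\le\frac2{\Lambda^2}.
\]
It follows that $\|K_S^{1/2}M_SK_S^{1/2}\|_\F=\|K^{1/2}M^0K^{1/2}\|_\F\le1+\sqrt2$, so $\tr(M^0\Delta)\le(1+\sqrt2)\phi$. Next expand $\tr(M^1\Delta)=\sum_i\langle M^1_i,\Delta_i\rangle$. By \eqref{eq:rows} and \eqref{eq:deltarows}, the rows in $J_2$ contribute at most $\sqrt2\phi$ and the other rows at most $\phi$. The total is at most $(2+2\sqrt2)\phi\le5\phi$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Assume, as in \cite{Hu}, that $\|K\|\le1$ and that $\dot K$ is $s$-sparse. There is a set $S$ of $\cO(sT^2\sigma^{-4}\log2N)$ indices, independent of $\y$, such that the output of every $T$-query quantum algorithm has at most a constant times the Fisher information of $(y_i)_{i\in S}$. The same holds for the advantage in selecting between $K$ and $K'$ when $K'-K$ is $s$-sparse.
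\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:info}, and then Theorem \ref{thm:sparse} with $LT$ in place of $T$. The Fisher information of $(y_i)_{i\in S}$ is $\phi^2/2$. For selection, use $\mathrm{TV}(\cN(0,K_S),\cN(0,K'_S))\ge\min\{1,\phi\}/100$, which is \cite[Theorem 1.1]{DMR}.
\end{proof}

Thus, if $s$, $T$ and $1/\sigma$ are polylogarithmic in $N$, polylogarithmically many labels suffice classically too. Finding $S$ is a computation on the model alone. Once $S$ is known, the likelihood of its labels costs $\cO(|S|^3)$ operations.

\subsection{Inputs of fixed dimension}

A second obstruction applies to dense kernels of small effective dimension.

\begin{proposition}[small information gain]\label{prop:lowdim}
Suppose that $0\preceq K_\theta-\sigma^2I\preceq\Gamma$ for all $\theta$. For $1\le R<N$ let $\gamma_R=\max_{|S|=R}\log\det(I+\sigma^{-2}\Gamma_S)$. For every $T$-query quantum algorithm, a classical algorithm reading $R$ fixed labels reproduces its output law, at every $\theta$, within Hellinger distance $T\sqrt{8\gamma_R\log(2N)/R}$.
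\end{proposition}

\begin{proof}
We may assume $\gamma_R\le R$. As in \cite{SKKS}, give the latent vector $f$ the prior $\cN(0,\Gamma)$, and repeatedly observe the unobserved index of largest posterior variance. These variances $v_1\ge v_2\ge\cdots$ do not depend on the labels. The set $S$ of the first $R$ indices satisfies
\[
\sum_{t\le R}\log(1+v_t/\sigma^2)=\log\det(I+\sigma^{-2}\Gamma_S)\le\gamma_R,
\]
so $v_{R+1}\le2\sigma^2\gamma_R/R$. For $i\notin S$, the posterior mean $\hat f_i$ is linear in the observed labels and has mean squared error at most $v_{R+1}$. The error of a fixed linear predictor is monotone in the covariance of $f$, so this bound holds at every $\theta$.

The classical algorithm keeps the labels in $S$, replaces each other label by $\hat f_i$ plus fresh noise, and simulates the quantum algorithm. Condition on $f$ and on the labels in $S$, which then become part of the algorithm. Lemma \ref{lem:shift} with $\tau=\sigma$ applies to the remaining indices. Joint convexity and \eqref{eq:max} give the bound.
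\end{proof}

On a fixed cube in $\mathbb R^D$ we have $\gamma_R=\cO(\log^{D+1}R)$ for the squared exponential kernel, and $\gamma_R=\cO(R^{1-\alpha})$ with some $\alpha>0$ for Mat\'ern kernels of fixed smoothness $\nu>1$ \cite[Theorem 5]{SKKS}. If the variance and the length scales range over compact intervals in $(0,\infty)$, a comparison of spectral densities shows that $\Gamma$ can be a multiple of the kernel matrix with the shortest length scale. Up to logarithms, the query speedup is then at most quadratic in the first case and at most polynomial in the second, wherever the inputs lie in the cube.

\subsection{Inputs of high dimension}

Both obstructions disappear when $D$ grows like $\log N$. Fix $\sigma\in(0,1)$, and use the kernel \eqref{eq:se} with $a=1-\sigma^2$ and unknown $\ell\in[4,8]^D$. The inputs will be the words of a binary linear code, which in statistical terms is a two-level fractional factorial design. We need the following known fact; see Guruswami's construction in \cite{Shpilka}.

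\begin{quote}
For infinitely many $D$ one can construct in polynomial time a matrix $G\in\mathbb F_2^{D\times n}$ with $n\ge D/2$, such that $Gu$ has Hamming weight at least $D/30$ for all $u\neq0$, and every $e\in\mathbb F_2^D$ of weight $|e|\le D/60$ can be recovered from $G^\top e$ in polynomial time.
\end{quote}

To obtain these constants, take a one-point code of length $m$ and degree $\lfloor3m/4\rfloor$ on a curve of genus at most $m/6$ in the Garcia--Stichtenoth tower over $\mathbb F_{64}$ \cite{GS,Shum}. It has dimension above $m/2$ and distance at least $m/4$, and the basic decoding algorithm corrects $\lfloor m/8\rfloor$ errors in its dual \cite{Stich}. Expanding each symbol in a self-dual binary basis preserves duality and gives $D=6m$.

\begin{theorem}[exponential speedup]\label{thm:exp}
Take the $N=2^n$ inputs $x_u=Gu\in\{0,1\}^D$, and let $\y\sim\cN(0,K_\ell)$. There is a constant $\kappa>0$ such that the following hold as $D\to\infty$, uniformly in $\ell\in[4,8]^D$.
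\begin{enumerate}
\item[(a)] With probability $1-o(1)$, every global maximizer of the LML on $[4,8]^D$ is within $N^{-\kappa}$ of $\ell$ in each coordinate.
\item[(b)] For $N^{-\kappa}\le\varepsilon\le1$, a quantum algorithm finds all $D$ length scales to within $\varepsilon$ with probability at least $0.9$. It uses $\cO(\varepsilon^{-2}\log D)$ copies of $\ket\y$, or $\cO(\varepsilon^{-2}D\log D)$ queries, and $\varepsilon^{-2}\poly(D)$ gates.
\item[(c)] The output law of any classical algorithm with at most $N^\kappa$ queries is within total variation $o(1)$ of a law that does not depend on $\ell$. In particular, no such algorithm finds even one coordinate of $\ell$, or of the LML maximizer, to within $1$ with probability $2/3$ for all $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The spectrum.} Put $q_j=(1-e^{-1/2\ell_j^2})/2\le1/64$. Let $\mathbf e\in\mathbb F_2^D$ have independent coordinates with $\Pr(\mathbf e_j=1)=q_j$. On the cube,
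\begin{equation}\label{eq:bochner}
k_\ell(x,x')=a\E(-1)^{\mathbf e\cdot(x+x')}.
\end{equation}
Hence the Hadamard transform on $n$ qubits diagonalizes $K_\ell$. The eigenvalue at $t\in\mathbb F_2^n$ is $N\pi_\ell(t)$, where
\[
\pi_\ell(t)=a\Pr(G^\top\mathbf e=t)+\sigma^2/N
\]
is a probability distribution. The diagonal entries of $K_\ell$ equal $1$. By the distance of the code, its other entries are at most $\eta=e^{-D/3840}$. Bounding eigenvalues by row sums gives $\pi_\ell(t)\le1/N+\eta$.

Let $A_j=\{G^\top e:\ |e|\le D/60,\ e_j=1\}$. Membership in all the $A_j$ is decided by decoding and checking the result. Writing $H$ for the binary entropy, we have $|A_j|\le2^{H(1/60)D}\le2^{D/8}$. On the event $|\mathbf e|\le D/60$, we have $G^\top\mathbf e\in A_j$ exactly when $\mathbf e_j=1$. By Hoeffding's inequality this event fails with probability $2^{-\Omega(D)}$. So for a small constant $\kappa_0>0$, large $D$ and $\zeta=2^{-\kappa_0D}$,
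\begin{equation}\label{eq:zeta}
\max_t\pi_\ell(t)\le\zeta,\qquad|\pi_\ell(A_j)-aq_j|\le\zeta\quad(1\le j\le D).
\end{equation}
Appendix \ref{app:mle} deduces (a) from \eqref{eq:zeta}.

\emph{The quantum algorithm.} Apply the Hadamard transform to $\ket\y$ and measure. The transform of $\y$ has coordinates $\sqrt{N\pi_\ell(t)}\,z_t$, with independent standard normal $z_t$. Given $\y$, the outcome therefore lies in $A_j$ with probability
\[
\sum_{t\in A_j}\pi_\ell(t)z_t^2\Big/\sum_t\pi_\ell(t)z_t^2 .
\]
Each of these $D+1$ sums has variance at most $2\zeta$. With probability $1-\cO(D\zeta^{1/3})$, all of them are within $\zeta^{1/3}$ of their means. In that case the $j$th ratio is $aq_j+\cO(\zeta^{1/3})$, and $\|\y\|^2=(1+o(1))N$. By Hoeffding's inequality and a union bound, the frequencies from $\cO(\varepsilon^{-2}\log D)$ repetitions give every $q_j$ to within any prescribed constant multiple of $\varepsilon$, with probability $0.99$. Since $\ell_j$ is a Lipschitz function of $q_j$ on the relevant interval, we obtain all length scales.

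A copy of $\ket\y$ results from \eqref{eq:state}, with $p$ uniform and $b^2=4\log2N$, when the last qubit is measured as $0$. This happens with probability $\|\y\|^2/Nb^2=\Omega(1/D)$. An encoding with $\cO(D)$ bits suffices, so every attempt and every decoding takes $\poly(D)$ gates.

\emph{The classical bound.} We may assume that the algorithm is deterministic and makes exactly $R\le\eta^{-1/3}$ distinct queries. Compare its transcripts under $\cN(0,I)$ and $\cN(0,K)$, where $K=K_\ell$. The density of a transcript that visits the set $S$ is the marginal density of $\y_S=(y_i)_{i\in S}$. Under $\cN(0,I)$ the $R$ answers are independent standard normals. For every $S$ of size $R$ we have $\|K_S-I\|\le R\eta\le1/2$, so $\|K_S^{-1}-I\|\le2R\eta$. Hadamard's inequality gives $\det K_S\le1$. The KL divergence of the first transcript from the second is therefore
\[
\tfrac12\E\big[\y_S^\top(K_S^{-1}-I)\y_S+\log\det K_S\big]\le R^2\eta\le\eta^{1/3}=o(1).
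\]
Since $N\le2^D$, we have $\eta^{-1/3}\ge N^\kappa$ for small $\kappa$. The last claim of (c) follows by comparing $\ell=(4,\dots,4)$ with $\ell=(8,\dots,8)$ and using (a).
\end{proof}

\begin{remark}
These matrices have no zero entry. Their largest eigenvalue is at least $aN(63/64)^D=N^{\Omega(1)}$, and their smallest is at most $1$. Density and a polynomially large condition number thus do not prevent an exponential speedup in training.
\end{remark}

The code is needed only to make the circuit small. The separation in queries also holds for independent inputs, as Appendix \ref{app:random} proves.

\begin{proposition}[random inputs]\label{prop:random}
Draw $N=2^{\lfloor D/4\rfloor}$ inputs independently and uniformly from $\{0,1\}^D$. To decide whether all length scales equal $4$ or all equal $8$, with success probability $0.9$ over inputs and labels, $\cO(\log N)$ quantum queries suffice and $N^{\Omega(1)}$ classical queries are necessary.
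\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The norm $\|\cdot\|_{K,T}$ describes what $T$ quantum queries can reveal about a GP model, and one quadratic form extracts that information. The resulting speedup is at least quadratic for every model. It is no larger for sparse models, and it is exponential for the squared exponential kernel in high dimension.

These results have limits. They concern labels drawn from the model, and they do not rule out other speedups for adversarial labels. Like the earlier algorithms, they assume coherent access to the labels and do not count the cost of loading them. The general upper bound counts queries, and we give small circuits only for structured inputs. The exponent $\kappa$ is very small, so Theorem \ref{thm:exp} is an asymptotic statement. Two questions remain open. One is the noiseless case, where the factor $\sigma^{-1}$ between our bounds diverges. The other is a global version of Theorem \ref{thm:estimate} for general nonlinear families.

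\appendix

\section{Location of the likelihood maximizer}
\label{app:mle}

We prove Theorem \ref{thm:exp}(a). The change of variables $\ell\mapsto q$ is bi-Lipschitz in each coordinate, so we work with $q$. Put $\varrho=\zeta^{1/4}$. Let $q$ be the true parameter and let $\|q'-q\|_\infty\ge\varrho$. Denote their spectral distributions by $\pi$ and $\pi'$. By \eqref{eq:zeta},
\[
h(\pi,\pi')\ge\max_j|\pi(A_j)-\pi'(A_j)|\ge a\varrho-2\zeta\ge a\varrho/2 .
\]
Both Gaussian laws are products in the Hadamard basis. Hence
\[
\E e^{(\cL(q')-\cL(q))/2}=\prod_t\Bigg(1-\frac{\big(\sqrt{\pi(t)}-\sqrt{\pi'(t)}\big)^2}{\pi(t)+\pi'(t)}\Bigg)^{1/2}\le\exp\Big(-\frac{h(\pi,\pi')^2}{4\zeta}\Big)\le\exp\Big(-\frac{a^2}{16\sqrt\zeta}\Big).
\]
Take a grid of mesh $N^{-3}$ in the parameter box. It has $e^{\cO(D^2)}$ points, while the last bound is doubly exponentially small in $D$. By Markov's inequality and a union bound, with probability $1-o(1)$ every grid point $q'$ at distance at least $\varrho$ from $q$ has $\cL(q')<\cL(q)-1$.

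Also $\|\y\|^2\le2N$ with probability $1-o(1)$. The entries of $\partial K/\partial q_j$ are at most $2$ in absolute value, so its norm is at most $2N$. Formula \eqref{eq:score} then gives $|\partial\cL/\partial q_j|\le3N^2/\sigma^4$ throughout the box. Moving to the nearest grid point thus changes $\cL$ by less than $1$. Since $\zeta\ge1/N$, it changes the parameter by less than $\varrho$. No point at distance $2\varrho$ or more from $q$ can therefore maximize $\cL$. As $\varrho=N^{-\Omega(1)}$, this proves the claim.\qed

\section{Random inputs}
\label{app:random}

We prove Proposition \ref{prop:random}. The probability that some two inputs are within Hamming distance $D/10$ is at most $N^22^{-(1-H(0.1))D}=o(1)$, because $H(0.1)<0.47$. Outside this event all off-diagonal entries of $K$ are $2^{-\Omega(D)}$, and the classical bound follows as in Theorem \ref{thm:exp}(c). Writing $\y=f+\xi$, we also get from \eqref{eq:moments} that $\|f\|^2/N\to a$ and $\|\y\|^2/N\to1$ in probability.

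Let $q_-<q_+\le1/64$ be the values of $q_j$ at length scales $8$ and $4$, and fix $q_-<w<w'<q_+$. For $e\in\mathbb F_2^D$ put $\chi_e=((-1)^{e\cdot x_i})_{i\le N}$. By \eqref{eq:bochner}, the covariance of $f$ is $a\sum_e\mu(e)\chi_e\chi_e^\top$, where $\mu$ is the law of $\mathbf e$. Let $\Pi$ project onto the span of the $\chi_e$ with $|e|\le wD$. Its rank is $r\le2^{H(w)D}=o(N)$, so $\E\|\Pi\xi\|^2=o(N)$. The test measures $\Pi$ on $\ket\y$.

At length scale $8$ we have $\E\|(I-\Pi)f\|^2\le N\Pr(|\mathbf e|>wD)=o(N)$. The acceptance probability $\|\Pi\y\|^2/\|\y\|^2$ therefore tends to $a$ in probability.

At length scale $4$, the terms with $|e|\le w'D$ have total trace $o(N)$. Let $J=\sum_{|e|>w'D}\mu(e)\chi_e\chi_e^\top$. Every coefficient in this sum satisfies
\[
\mu(e)\le q_+^{w'D}(1-q_+)^{(1-w')D}\le2^{-H(w')D}.
\]
Orthogonality of characters under the uniform inputs gives $\E J_{ij}^2=\sum_{|e|>w'D}\mu(e)^2\le2^{-H(w')D}$ for $i\ne j$. Consequently
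\[
\E\tr(\Pi J)\le\big(2^{H(w)D}\,\E\|J\|_\F^2\big)^{1/2}\le N\Big(2^{H(w)D}\big(N^{-1}+2^{-H(w')D}\big)\Big)^{1/2}=o(N).
\]
Thus $\E\|\Pi f\|^2=o(N)$, and the acceptance probability tends to $0$ in probability. A constant number of copies of $\ket\y$ separates the two cases, and they cost $\cO(\log N)$ queries.\qed

\end{document}
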